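\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{V_r(\mathbb{R}^p)}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}

\title{Correlation inequalities and a circle theorem for the Fisher distribution on the rotation group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum likelihood estimate of the Fisher distribution on $SO(p)$ can have negative determinant when the sample mean has positive determinant. We trace this to a ferromagnetic structure. We prove that the diagonal entries of a uniform random rotation satisfy Ginibre's inequality in every dimension, and we deduce a test, with optimal constants, for the sign of the determinant of the estimate. The same structure shows that the mean characteristic polynomial of every Fisher distribution on $SO(p)$ has all its roots on the unit circle. It also shows that the normalizing constant on $O(p)$ has no zero when the imaginary part of the parameter has operator norm less than $\pi/2$, which is the best constant for every $p$.
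\\
{\it Keywords: directional statistics; Ginibre's inequality; Lee--Yang theorem; matrix Langevin distribution; rotation group.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper we study the dependence among the axes of a random orthogonal matrix $X$ with the Fisher distribution, whose density is $\exp(\tr\Theta^\top X)/c(\Theta)$.

Our question comes from an observation of \citet{sei}. For both of their data sets on $SO(3)$, the sample mean $\bar X$ has positive determinant and the maximum likelihood estimate $\hat\Theta$ has negative determinant. Their Remark 2 explains how this is possible: if two axes are attracted to their target directions, the third leans towards its own target, although no parameter acts on it. It is natural to ask how general this effect is. Does aligning one axis always help to align the others? Can the sign also change in the opposite direction, and can the change be read off from the data?

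We answer these questions in every dimension. If $\Theta$ is diagonal with non-negative entries, any two polynomials in $x_{11},\dots,x_{pp}$ with non-negative coefficients have non-negative covariance (Theorem \ref{th:ginibre} and Corollary \ref{cor:griffiths}). On $O(p)$, for every non-singular $\Theta$, we obtain the sharp bounds
\begin{equation}
\label{eq:vdw-intro}
1\ \le\ \frac{E[\det X]}{\det E[X]}\ \le\ \frac{p^p}{p!}
\end{equation}
(Theorem \ref{th:det}). On $SO(p)$, $p\ge3$, let $g_1\ge\dots\ge g_{p-1}\ge|g_p|$ be the sign-preserving singular values of $\bar X$. Then
\[
g_p<g_1\cdots g_{p-1}\ \Longrightarrow\ \det\hat\Theta<0,
\qquad
g_p>\frac{p^{p-1}}{p!}\,g_1\cdots g_{p-1}\ \Longrightarrow\ \det\hat\Theta>0,
\]
and both constants are optimal (Theorem \ref{th:sign}). In particular the sign never changes from negative to positive.

The mechanism can be seen for $p=3$. Let $C$ be the vector formed by $c$ and its derivatives with respect to the three diagonal entries of $\Theta$. Along the ray $\Theta=t\diag(\phi_1,\phi_2,\phi_3)$, Corollary 1 of \citet{sei} gives
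\begin{equation}
\label{eq:so3}
\frac{dC}{dt}=\left\{
\begin{pmatrix}
0&\phi_1&\phi_2&\phi_3\\
\phi_1&0&\phi_3&\phi_2\\
\phi_2&\phi_3&0&\phi_1\\
\phi_3&\phi_2&\phi_1&0
\end{pmatrix}
-\frac1t\diag(0,2,2,2)\right\}C .
\end{equation}
Label the four coordinates by the configurations $({+}{+}{+})$, $({-}{+}{+})$, $({+}{-}{+})$, $({+}{+}{-})$ of three spins, and identify each configuration with its negative. The first matrix flips the $i$-th spin with weight $\phi_i$. The second counts the pairs of spins that disagree. Thus (\ref{eq:so3}) is the imaginary-time evolution of an Ising ferromagnet with transverse fields $\phi_i$ and coupling proportional to $1/t$. The same is true for all $p$ if derivatives are replaced by integrals of principal minors.

Ferromagnets also obey the theorem of \citet{leeyang}, and this has two further consequences. The mean of a random rotation is usually not a rotation. Nevertheless, for every real $\Theta$, the polynomial $E[\det(zI-X)]$ on $SO(p)$ is the characteristic polynomial of a rotation (Theorem \ref{th:circle}). Moreover, the normalizing constant on a Stiefel manifold $\St$ has no zeros in a tube around the whole real parameter space. Together with a variance bound, this determines the width of the largest such tube exactly for $r=p$, and asymptotically as $p-r\to\infty$ (Theorem \ref{th:tube}).

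The differential equations of \citet{sei} were developed algebraically by \citet{koyama} and \citet{adamer}, and the latter use (\ref{eq:so3}) for numerical integration. Approximations to $c(\Theta)$ on Stiefel manifolds of large dimension are given by \citet{roeslervoit} and \citet{bagyan}. The reduction of spherical and Bessel functions to first-order systems of Knizhnik--Zamolodchikov type goes back to \citet{matsuo} and \citet{opdam}. Our Lemma \ref{lem:ode} is a system of this kind, for which we give a direct proof.

\citet{ginibre} proved his inequality for Ising spins and plane rotators. For inner products of unit vectors in high dimension it fails \citep{sylvester}. \citet{herbst} proved Griffiths' inequalities for non-interacting unit vectors, and \citet{abdesselam} proved inequalities of Ginibre's type in a large-power limit. These results do not cover the columns of an orthogonal matrix. The circle theorem is classical when $\Theta$ is a multiple of the identity, by Heine's formula for orthogonal polynomials. Its closest relatives known to us are the work of \citet{forrester} on Gaussian matrices with a source and that of \citet{kabluchko}, which links the mean characteristic polynomial of unitary Brownian motion to the Curie--Weiss model. To our knowledge Theorems \ref{th:ginibre}--\ref{th:tube} are new.

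We borrow two techniques from quantum spin systems. One is the duplication argument of \citet{benassi}, which extends \citet{gallavotti}. The other is the proof of Lee--Yang theorems by a product formula, due to \citet{asano} and \citet{suzuki}.

Section \ref{sec:ode} derives the spin system and a relation between dimensions $p$ and $p+2$. Section \ref{sec:corr} contains the correlation inequalities and their statistical consequences. Section \ref{sec:zeros} treats zeros, and Section \ref{sec:data} applies the sign test to published data.

\subsection{Notation and known facts}
\label{subsec:notation}

Let $\cX$ be either $SO(p)$, $p\ge2$, or the Stiefel manifold $\St$ of $p\times r$ matrices with orthonormal columns. The latter is $O(p)$ when $r=p$, and for $SO(p)$ we also put $r=p$. With $\mu$ the uniform distribution on $\cX$,
\[
c(\Theta)=\int_{\cX}\exp(\tr\Theta^\top X)\,\mu(dX).
\]
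On $\St$ this equals ${}_0F_1(p/2;\Theta^\top\Theta/4)$ \citep{muirhead}. It therefore depends only on the eigenvalues of $\Theta^\top\Theta$, also for complex $\Theta$. We write $\|\cdot\|$ for the operator norm.

If $X$ has parameter $\Theta$, then $QXR$ has parameter $Q\Theta R$ for orthogonal $Q$ and $R$, which we take to be rotations when $\cX=SO(p)$. Hence it suffices to study diagonal parameters $\Theta=\diag(\phi)$, $\phi=(\phi_1,\dots,\phi_r)$. On $\St$ we can arrange $\phi\ge0$. On $SO(p)$ we can arrange $\phi_1\ge\dots\ge\phi_{p-1}\ge|\phi_p|$, and then $\phi\ge0$ exactly when $\det\Theta\ge0$. These are the sign-preserving singular values of $\Theta$. Unlike \citet{sei}, we attach the sign to the smallest one.

For $S\subset[r]=\{1,\dots,r\}$ let $X_S=(x_{ij})_{i,j\in S}$, with $\det X_\emptyset=1$, and let $\phi^S=\prod_{i\in S}\phi_i$. Define
\[
G_S(\phi)=\int_{\cX}\det X_S\,\exp\Bigl(\sum_{i=1}^r\phi_ix_{ii}\Bigr)\mu(dX),
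\qquad
m_S(\phi)=\frac{G_S(\phi)}{G_\emptyset(\phi)} .
\]
Thus $G_\emptyset=c$, $m_S=E[\det X_S]$ and $m_i=E[x_{ii}]$, where we write $i$ for $\{i\}$. A Fisher distribution on $O(p)$ or $SO(p)$ with diagonal parameter is invariant under conjugation by $\diag(\pm1,\dots,\pm1)$, so its non-principal minors have mean zero. On $SO(p)$, Jacobi's identity for complementary minors gives $m_S=m_{[p]\setminus S}$. The quantities $G_S$ for $\St$ are those for $O(p)$ with $\phi_{r+1}=\dots=\phi_p=0$. If $r<p$, they are obtained in the same way from $SO(p)$.

For $p\ge3$ the Fisher family on $SO(p)$ is a minimal exponential family \citep[Lemma 1]{sei}. Hence $\Theta\mapsto E[X]$ is a diffeomorphism from $\R^{p\times p}$ onto the interior of the convex hull of $SO(p)$, and its inverse is the maximum likelihood estimate $\bar X\mapsto\hat\Theta(\bar X)$ \citep[Chapter 9]{bn}. Near the origin $E[X]=\Theta/p+O(\|\Theta\|^2)$.

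\section{Differential equations for the principal minors}
\label{sec:ode}

Let $\vartheta=\sum_i\phi_i\,\partial/\partial\phi_i$ and let $\triangle$ denote symmetric difference.

\begin{lemma}
\label{lem:ode}
For $S\subset[r]$ with $|S|=k$,
\begin{equation}
\label{eq:ode}
\{\vartheta+k(p-k)\}\,G_S=\sum_{i=1}^r\phi_i\,G_{S\triangle i}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $r=p$. Put $h=\sum_i\phi_ix_{ii}$ and let $C_{aj}$, $a,j\in S$, be the cofactors of $X_S$. Fix $a\in S$ and $b\notin S$, and let $L$ be the infinitesimal rotation of rows $a$ and $b$, so that $Lx_{aj}=x_{bj}$ and $Lx_{bj}=-x_{aj}$. Then
\[
Lh=\phi_ax_{ba}-\phi_bx_{ab},\qquad
L\det X_S=\sum_{j\in S}x_{bj}C_{aj},\qquad
L^2\det X_S=-\det X_S .
\]
By invariance of $\mu$, the integral of $L(e^hL\det X_S)$ is zero. This means
\begin{equation}
\label{eq:parts}
G_S=\int(\phi_ax_{ba}-\phi_bx_{ab})\sum_{j\in S}x_{bj}C_{aj}\;e^h\,d\mu .
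\end{equation}
For fixed $a\in S$, orthonormality of the columns gives
\[
\sum_{b\notin S}\sum_{j\in S}x_{ba}x_{bj}C_{aj}
=\sum_{j\in S}\Bigl(\delta_{aj}-\sum_{l\in S}x_{la}x_{lj}\Bigr)C_{aj}
=\det X_{S\setminus a}-x_{aa}\det X_S .
\]
For fixed $b\notin S$, the expansion of a bordered determinant gives
\[
-\sum_{a,j\in S}x_{ab}x_{bj}C_{aj}=\det X_{S\cup b}-x_{bb}\det X_S .
\]
Both identities remain true when the sum on the left is empty. Adding (\ref{eq:parts}) over the $k(p-k)$ pairs $(a,b)$ yields $k(p-k)G_S=\sum_i\phi_iG_{S\triangle i}-\vartheta G_S$.
\end{proof}

Identify $\R^{2^r}$ with $(\R^2)^{\otimes r}$. Let $e_0,e_1$ be the standard basis of $\R^2$, and let $e_S$ be the tensor product with $e_1$ at the positions in $S$ and $e_0$ elsewhere. Let $\sigma_i$ and $\tau_i$ act on the $i$-th factor by
\[
\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\tau=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
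\]
For $G=\sum_SG_Se_S$, equation (\ref{eq:ode}) becomes $(\vartheta+B)G=A(\phi)G$, where
\begin{equation}
\label{eq:spin}
\begin{gathered}
A(\phi)=\sum_i\phi_i\sigma_i,\qquad B=B_0+(p-r)N,\\
B_0=\sum_{i<j}\frac{1-\tau_i\tau_j}{2},\qquad
N=\sum_i\frac{1-\tau_i}{2}.
\end{gathered}
\end{equation}
Changing the signs of rows shows that $G(0)=e_\emptyset$ on $\St$ and $G(0)=e_\emptyset+e_{[p]}$ on $SO(p)$. The homogeneous parts of $G$ satisfy $(n+B)G^{(n)}=A(\phi)G^{(n-1)}$. Since $B$ is positive semidefinite, a power series solution of (\ref{eq:ode}) is determined by its constant term.

From now on a prime refers to $V_r(\R^{p+2})$. The case $S=[r]$ of the next lemma goes back to \citet{herz}.

\begin{lemma}
\label{lem:contig}
On $\St$, for every $S\subset[r]$,
\begin{equation}
\label{eq:contig}
p!\,G_S=\sum_{T\subset[r]\setminus S}(p-|S|-|T|)!\;\phi^{S\cup T}\,G'_T .
\end{equation}
\end{lemma}

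\begin{proof}
Call the right side $H_S$, and write $k=|S|$, $l=|T|$, $d=p-k-l$. By Lemma \ref{lem:ode} for $G'$,
\[
\{\vartheta+k(p-k)\}H_S=\sum_Td!\,\phi^{S\cup T}\Bigl[(k-l)(d+1)\,G'_T+\sum_i\phi_iG'_{T\triangle i}\Bigr],
\]
because $k+l+k(p-k)-l(p+2-l)=(k-l)(d+1)$. We split the sum over $i$ into three parts.
\begin{itemize}
\item The terms with $i\in T$ add up to $\sum_{i\notin S}\phi_iH_{S\cup i}$, after $T\setminus i$ is renamed $T$.
\item The terms with $i\notin S\cup T$ add up to $\sum_Tl\,(d+1)!\,\phi^{S\cup T}G'_T$, after $T\cup i$ is renamed $T$.
\item The terms with a given $i\in S$ are the terms of $\phi_iH_{S\setminus i}$ whose summation index contains $i$. Hence the terms with $i\in S$ add up to $\sum_{i\in S}\phi_iH_{S\setminus i}-\sum_Tk\,(d+1)!\,\phi^{S\cup T}G'_T$.
\end{itemize}
The multiples of $(d+1)!$ cancel, so $H$ solves (\ref{eq:ode}). Since $H(0)=p!\,e_\emptyset$, we have $H=p!\,G$.
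\end{proof}

\section{Correlation inequalities and their consequences}
\label{sec:corr}

\subsection{Ginibre's inequality for the diagonal entries}

\begin{theorem}
\label{th:ginibre}
Let $\cX$ be $O(p)$ or $SO(p)$, and let $X$ and $Y$ be independent and uniform on $\cX$. For all non-negative integers $a_i,b_i$, all $S\subset[p]$ and either sign,
\begin{equation}
\label{eq:ginibre}
E\Bigl[(\det X_S\pm\det Y_S)\prod_{i=1}^p(x_{ii}+y_{ii})^{a_i}(x_{ii}-y_{ii})^{b_i}\Bigr]\ge0 .
\end{equation}
Moreover, $G_{S\triangle T}G_\emptyset-G_SG_T$ has non-negative Taylor coefficients for all $S,T\subset[p]$.
\end{theorem}

Ginibre's inequality is the case $S=\emptyset$ with the plus sign.

\begin{proof}
Put $V(\phi,\psi)=G(\phi+\psi)\otimes G(\phi-\psi)$. Its component along $e_S\otimes e_T$ is
\begin{equation}
\label{eq:component}
E\Bigl[\det X_S\det Y_T\,\exp\sum_i\{\phi_i(x_{ii}+y_{ii})+\psi_i(x_{ii}-y_{ii})\}\Bigr].
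\end{equation}
We regard $V$ as an element of $(\R^2\otimes\R^2)^{\otimes p}$ by pairing the two $i$-th factors. On $\R^2\otimes\R^2$ define
\[
\sigma^\pm=\tfrac12(\sigma\otimes1\pm1\otimes\sigma),\qquad
\tau^\pm=\tfrac12(\tau\otimes1\pm1\otimes\tau).
\]
By (\ref{eq:spin}), the homogeneous parts of $V$ in $(\phi,\psi)$ satisfy
\begin{equation}
\label{eq:double}
(n+\hat B)V^{(n)}=2\sum_i(\phi_i\sigma_i^++\psi_i\sigma_i^-)\,V^{(n-1)},\qquad n\ge1,
\end{equation}
where
\[
\hat B=B\otimes1+1\otimes B=\binom p2-K,\qquad
K=\sum_{i<j}(\tau_i^+\tau_j^++\tau_i^-\tau_j^-).
\]

Following \citet[Lemma 8]{benassi}, we use the orthonormal basis
\[
w_1=\frac{e_{00}+e_{11}}{\sqrt2},\quad
w_2=\frac{e_{00}-e_{11}}{\sqrt2},\quad
w_3=\frac{e_{10}+e_{01}}{\sqrt2},\quad
w_4=\frac{e_{10}-e_{01}}{\sqrt2},
\]
where $e_{ab}=e_a\otimes e_b$. Each of the following operators exchanges two of these vectors and annihilates the other two:
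\[
\sigma^+: w_1\leftrightarrow w_3,\qquad
\sigma^-: w_2\leftrightarrow w_4,\qquad
\tau^+: w_1\leftrightarrow w_2,\qquad
-\tau^-: w_3\leftrightarrow w_4 .
\]
Call a vector or an operator \emph{non-negative} if all its entries in the corresponding product basis are non-negative. Then $\sigma_i^\pm$ and $K$ are non-negative. So is
\[
(n+\hat B)^{-1}=\int_0^\infty e^{-s\left(n+\binom p2\right)}e^{sK}\,ds,
\]
where the integral converges because $\hat B$ is positive semidefinite. With $\sigma_S=\prod_{i\in S}\sigma_i$, the operators
\[
D_S^\pm=\sigma_S\otimes1\pm1\otimes\sigma_S
=\prod_{i\in S}(\sigma_i^++\sigma_i^-)\pm\prod_{i\in S}(\sigma_i^+-\sigma_i^-)
\]
are non-negative too, as one sees by expanding the products.

The vector $v=e_\emptyset\otimes e_\emptyset=2^{-p/2}(w_1+w_2)^{\otimes p}$ is non-negative. For $O(p)$ we have $V^{(0)}=v$. For $SO(p)$ we have
\[
V^{(0)}=2^{-p/2}\bigl\{(w_1+w_2)^{\otimes p}+(w_1-w_2)^{\otimes p}\bigr\}+D^+_{[p]}v,
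\]
which is again non-negative. By (\ref{eq:double}) and induction, every Taylor coefficient of $V$ is a non-negative vector.

It follows that $\langle D_S^\pm v,V\rangle$ has non-negative Taylor coefficients. By (\ref{eq:component}) this is (\ref{eq:ginibre}). The same holds for $\langle D_S^-D_T^-v,V\rangle$, which equals $2(G_{S\triangle T}G_\emptyset-G_SG_T)$ at $\psi=0$.
\end{proof}

\begin{corollary}
\label{cor:griffiths}
Let $X$ have the Fisher distribution on $SO(p)$ or $\St$ with parameter $\diag(\phi)$, $\phi\ge0$.
\begin{enumerate}
\item If $f_1$ and $f_2$ are polynomials in $x_{11},\dots,x_{rr}$ with non-negative coefficients, then $\Cov(f_1,f_2)\ge0$.
\item Each $m_S$ is non-negative and non-decreasing in every $\phi_i$.
\item For all $S$ and $T$ we have $m_{S\triangle T}\ge m_Sm_T$. In particular $m_S\ge\prod_{i\in S}m_i$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume $r=p$. The quantity $2c^2\Cov(f_1,f_2)$ equals
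\[
\iint\{f_1(X)-f_1(Y)\}\{f_2(X)-f_2(Y)\}\,e^{\sum_i\phi_i(x_{ii}+y_{ii})}\,\mu(dX)\mu(dY).
\]
Each of the three factors is a polynomial or power series with non-negative coefficients in the variables $x_{ii}\pm y_{ii}$, so (\ref{eq:ginibre}) gives the first statement. The same formula with $f_1=\det X_S$ and $f_2=x_{ii}$ gives $\partial m_S/\partial\phi_i\ge0$, and $m_S(0)\in\{0,1\}$. The third statement follows from the last part of Theorem \ref{th:ginibre}.
\end{proof}

\begin{remark}
Both hypotheses are needed. Under the uniform distribution $x_{11}^2$ and $x_{12}^2$ are negatively correlated, since the squares in a row are exchangeable and add up to one. On $SO(3)$ with $\phi=(a,a,-a)$ and $a\to\infty$, the matrix $\diag(1,1,-1)X$ converges in law to $I-2vv^\top$ with $v$ uniform on the sphere. Hence $\Cov(x_{11},x_{22})\to-8/45$.
\end{remark}

\subsection{The mean determinant and the sign of the estimate}

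Corollary \ref{cor:griffiths} bounds $m_{[r]}$ from below. Applied in dimension $p+2$, it also bounds $m_{[r]}$ from above.

\begin{theorem}
\label{th:det}
On $\St$, for $\phi\ge0$,
\[
m_1\cdots m_r\ \le\ m_{[r]}\ \le\ \frac{p^r(p-r)!}{p!}\;m_1\cdots m_r .
\]
Both constants are optimal.
\end{theorem}

\begin{proof}
The lower bound is in Corollary \ref{cor:griffiths}. For the upper bound we may assume that all $\phi_i>0$. Let $a_p(x)$ denote $m_1(x)$ on the sphere $V_1(\R^p)$. For $r=1$, Lemma \ref{lem:contig} says $G_\emptyset=G'_\emptyset+xG'_1/p$ and $G_1=xG'_\emptyset/p$. Therefore
\[
1+\frac{x\,a_{p+2}(x)}{p}=\frac{x}{p\,a_p(x)} .
\]
For general $r$, lowering all $\phi_j$ with $j\ne i$ to zero shows that $m_i\ge a_p(\phi_i)$ and $m'_i\ge a_{p+2}(\phi_i)$. Now take $S=\emptyset$ in (\ref{eq:contig}), and use $(p-|T|)!/p!\ge p^{-|T|}$ and $m'_T\ge\prod_{i\in T}m'_i$. We obtain
\[
\frac{G_\emptyset}{G'_\emptyset}
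\ \ge\ \prod_{i=1}^r\Bigl(1+\frac{\phi_im'_i}{p}\Bigr)
\ \ge\ \prod_{i=1}^r\frac{\phi_i}{p\,a_p(\phi_i)}
\ \ge\ \prod_{i=1}^r\frac{\phi_i}{p\,m_i}.
\]
The case $S=[r]$ of (\ref{eq:contig}) is
\begin{equation}
\label{eq:top}
m_{[r]}=\frac{(p-r)!}{p!}\,\phi_1\cdots\phi_r\,\frac{G'_\emptyset}{G_\emptyset},
\end{equation}
and the upper bound follows.

As $\phi\to0$ we have $m_i\sim\phi_i/p$, so (\ref{eq:top}) shows that the upper constant is approached. As all $\phi_i\to\infty$, every $m_S$ tends to one, so the lower constant is approached.
\end{proof}

For $r=p$, the singular value decomposition turns Theorem \ref{th:det} into (\ref{eq:vdw-intro}). The case $r=p-1$ is the one needed for the rotation group.

\begin{theorem}
\label{th:sign}
Let $p\ge3$ and let $\bar X$ lie in the interior of the convex hull of $SO(p)$. Let $g_1\ge\dots\ge g_{p-1}\ge|g_p|$ be its sign-preserving singular values, and put $\kappa_p=p^{p-1}/p!$.
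\begin{enumerate}
\item If $g_p<g_1\cdots g_{p-1}$, then $\det\hat\Theta<0$. In particular this holds whenever $\det\bar X<0$.
\item If $g_p>\kappa_p\,g_1\cdots g_{p-1}$, then $\det\hat\Theta>0$.
\end{enumerate}
The constant $1$ in the first statement cannot be increased, and $\kappa_p$ cannot be decreased.
\end{theorem}

\begin{proof}
1. Suppose $\det\hat\Theta\ge0$. Write $\hat\Theta=Q\diag(\phi)R$ with $Q,R\in SO(p)$ and $\phi\ge0$. The likelihood equation gives $\bar X=Q\diag(m_1,\dots,m_p)R$. Since all $m_i\ge0$, the $g_i$ are the $m_i$ in decreasing order. For every $i$, Corollary \ref{cor:griffiths} gives $m_i=m_{[p]\setminus i}\ge\prod_{j\ne i}m_j$. Hence $g_p\ge g_1\cdots g_{p-1}$.

2. If $\det\hat\Theta=0$, we can take $\phi_p=0$ above. Theorem \ref{th:det} for $V_{p-1}(\R^p)$ then gives
\[
g_p\le m_p=m_{[p-1]}\le\kappa_p\,m_1\cdots m_{p-1}\le\kappa_p\,g_1\cdots g_{p-1}.
\]
Now assume $g_p>\kappa_pg_1\cdots g_{p-1}$. The matrices $t\bar X$, $0<t\le1$, lie in the interior of the convex hull and satisfy the same strict inequality. So the continuous function $\det\hat\Theta(t\bar X)$ does not vanish on $(0,1]$. It is positive for small $t$, because $\hat\Theta(t\bar X)=pt\bar X+O(t^2)$ and $\det\bar X>0$.

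For optimality take $\bar X=E[X]$. With $\Theta=aI$ and $a\to\infty$, the ratio $g_p/(g_1\cdots g_{p-1})$ tends to $1$, while $\det\Theta>0$. With $\Theta=\diag(a,\dots,a,0)$ and $a\downarrow0$, we have $m_i\sim a/p$ for $i<p$ and $m_p\sim a^{p-1}/p!$ by (\ref{eq:top}). The ratio then tends to $\kappa_p$, while $\det\Theta=0$.
\end{proof}

\subsection{The variance of a linear statistic}

Knowing the signs of the covariances allows us to bound the whole covariance matrix by testing it on a single vector.

\begin{proposition}
\label{prop:var}
For every Fisher distribution on $\St$ and every $\Psi\in\R^{p\times r}$,
\begin{equation}
\label{eq:var}
\Var(\tr\Psi^\top X)\le\frac rp\,\|\Psi\|^2 .
\end{equation}
On $SO(p)$ with $\det\Theta\ge0$ the same holds with $2$ in place of $r/p$. Both constants are optimal.
\end{proposition}

\begin{proof}
By invariance and continuity we may take $\Theta=\diag(\phi)$ with all $\phi_i>0$. Put $\gamma_i=m_i/\phi_i$. Adding (\ref{eq:contig}) over the singletons $S=\{i\}$ gives
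\begin{equation}
\label{eq:gamma}
p!\,G_\emptyset\sum_i\gamma_i=\sum_{T\ne[r]}\frac{r-|T|}{p-|T|}\,(p-|T|)!\,\phi^TG'_T .
\end{equation}
All terms are non-negative and each fraction is at most $r/p$. Comparison with the case $S=\emptyset$ of (\ref{eq:contig}) shows that $\sum_i\gamma_i\le r/p$.

Next let $r=p$. The fractions in (\ref{eq:gamma}) equal one, and only the term $T=[p]$ is missing. With (\ref{eq:top}) this gives
\[
1-\sum_i\gamma_i=\frac{\phi_1\cdots\phi_p\,G'_{[p]}}{p!\,G_\emptyset}=m_{[p]}\,m'_{[p]},
\]
which is non-decreasing in each $\phi_i$ by Corollary \ref{cor:griffiths}. Let $M_{ij}=\gamma_i\delta_{ij}-\Cov(x_{ii},x_{jj})$. Then $M_{ij}\le0$ for $i\ne j$, and
\[
\sum_j\frac{M_{ij}}{\phi_j}=-\frac{\partial}{\partial\phi_i}\sum_j\gamma_j\ \ge\ 0 .
\]
So the symmetric matrix $(M_{ij}/(\phi_i\phi_j))$ is diagonally dominant with non-negative diagonal, hence positive semidefinite. This matrix is $-4$ times the Hessian of $\log c$ in the variables $y_i=\phi_i^2$. Thus $\log c$ is concave in $y\in[0,\infty)^p$. Setting $y_{r+1}=\dots=y_p=0$ extends this to all $r\le p$.

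Write $\log c(\Theta)=f(\Theta^\top\Theta)$ on $\St$. A symmetric concave function of the eigenvalues of a positive definite matrix is a concave function of the matrix \citep{davis}, so $f$ is concave. Its gradient at $\diag(y)$ is $\diag(\gamma_1,\dots,\gamma_r)/2$. Therefore
\[
\Var(\tr\Psi^\top X)
=\frac{d^2}{ds^2}f\bigl((\Theta+s\Psi)^\top(\Theta+s\Psi)\bigr)\Big|_{s=0}
\le\sum_i\gamma_i(\Psi^\top\Psi)_{ii}\le\frac rp\|\Psi\|^2 .
\]
Equality holds in (\ref{eq:var}) for $\Theta=0$ and $\Psi\in\St$.

The Fisher distribution on $SO(p)$ is that on $O(p)$ conditioned on $\det X=1$. For $\phi\ge0$ this event has probability $(1+m_{[p]})/2\ge1/2$, so conditioning at most doubles a variance. If $\phi_{p-1}=\phi_p=0$ and the other $\phi_i$ tend to infinity, the last $2\times2$ diagonal block becomes uniform on $SO(2)$. Its trace then has variance $2$.
\end{proof}

\section{Zeros of the mean characteristic polynomial and of the normalizing constant}
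\label{sec:zeros}

Identify a vector $(a_S)$ with the polynomial $\sum_Sa_Su^S$ in $u_1,\dots,u_r$. Let $\cL$ consist of the zero polynomial and of all such polynomials with no zero in the open unit polydisc. By Hurwitz's theorem $\cL$ is closed. We use the following consequence of Asano's contraction lemma \citep{asano}; see also \citet[Proposition 2]{ruelle}:
\begin{equation}
\label{eq:asano}
\sum_Sa_Su^S\in\cL\ \text{ and }\ \sum_Sb_Su^S\in\cL
\quad\Longrightarrow\quad\sum_Sa_Sb_Su^S\in\cL .
\end{equation}

\begin{proposition}
\label{prop:ly}
Let $\cX$ be $SO(p)$ or $\St$, and let $\phi\in\mathbb{C}^r$ satisfy $|\im\phi_i|\le(p-r)/2$ for all $i$. Then $\sum_SG_S(\phi)u^S\ne0$ whenever all $|u_i|<1$.
\end{proposition}

\begin{proof}
Put $q=p-r$. By (\ref{eq:spin}), the function $F(t)=G(t\phi)$ satisfies
\begin{equation}
\label{eq:ray}
\frac{dF}{dt}=\Bigl\{\Bigl(A(\phi)-\frac qtN\Bigr)-\frac1tB_0\Bigr\}F,\qquad 0<t\le1 .
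\end{equation}
We show that, for fixed $t$, each of the two summands generates a semigroup preserving $\cL$.

The operator $\exp\{-s(1-\tau_i\tau_j)/2\}$, $s\ge0$, is coefficientwise multiplication by
\[
(1+au_i+au_j+u_iu_j)\prod_{l\ne i,j}(1+u_l),\qquad a=e^{-s}.
\]
This polynomial is in $\cL$, because $|a+u_i|\le|1+au_i|\ne0$ for $|u_i|<1$. By (\ref{eq:asano}), $\exp(-sB_0)$ preserves $\cL$.

The operator $A(\phi)-(q/t)N$ is a sum of commuting operators, each acting on one variable. Fix $i$, fix the other variables in the unit disc, and write a non-zero element of $\cL$ as $\alpha+\beta u_i$. Having no zero with $|u_i|<1$ means that $(\alpha,\beta)\ne0$ and $\delta=|\alpha|^2-|\beta|^2\ge0$. The $i$-th operator generates the invertible linear flow
\[
\dot\alpha=\phi_i\beta,\qquad\dot\beta=\phi_i\alpha-(q/t)\beta .
\]
Along this flow
\[
\dot\delta=-4\im\phi_i\,\im(\bar\alpha\beta)+\frac{2q}{t}|\beta|^2
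\ \ge\ -2q|\alpha||\beta|+2q|\beta|^2\ \ge\ -q\delta .
\]
Hence $\delta$ stays non-negative and $\cL$ is preserved.

For $0<\epsilon<1$ let $F_\epsilon$ solve (\ref{eq:ray}) on $[\epsilon,1]$ with $F_\epsilon(\epsilon)=G(0)$. As a polynomial, $G(0)$ is $1$ or $1+u_1\cdots u_p$, so it lies in $\cL$. By the Lie product formula, the solution operator on $[\epsilon,1]$ is a limit of products of the exponentials just considered. Therefore $F_\epsilon(1)\in\cL$. Since $B$ is positive semidefinite, the Euclidean norm satisfies
\[
|F_\epsilon(1)-F(1)|\le e^{\|A(\phi)\|}\,|G(0)-G(\epsilon\phi)|\to0\qquad(\epsilon\to0).
\]
Thus $G(\phi)\in\cL$. Finally $G(\phi)\ne0$. Otherwise $F$ would vanish on $(0,1]$, whereas $F(t)\to G(0)\ne0$ as $t\to0$.
\end{proof}

\subsection{The case of the rotation group}

The next theorem places no condition on $\Theta$. It need not be symmetric, and its determinant may be negative.

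\begin{theorem}
\label{th:circle}
Let $X$ have the Fisher distribution on $SO(p)$ or $O(p)$ with any parameter $\Theta\in\R^{p\times p}$. Then
\[
E[\det(I+UX)]\ne0\qquad\text{for all }U\in\mathbb{C}^{p\times p}\text{ with }\|U\|<1 .
\]
On $SO(p)$, all roots of $\chi(z)=E[\det(zI-X)]$ lie on the unit circle, and $\chi$ is the characteristic polynomial of a rotation.
\end{theorem}

\begin{proof}
The reduction to a diagonal parameter replaces $U$ by a matrix $RUQ$ of the same norm. So let $\Theta=\diag(\phi)$ with $\phi\in\R^p$. Non-principal minors of $X$ have mean zero, and the Cauchy--Binet formula gives
\[
E[\det(I+UX)]=\sum_Sm_S\det U_S .
\]
Choose $\lambda$ with $\|U\|<\lambda<1$. The polynomial
\[
\sum_S\lambda^{-|S|}\det U_S\;u^S=\det\bigl(I+\lambda^{-1}U\diag(u)\bigr)
\]
is in $\cL$, and so is $\sum_Sm_Su^S$ by Proposition \ref{prop:ly}. Their coefficientwise product is in $\cL$ by (\ref{eq:asano}), and it has constant term one. Evaluating it at $u=(\lambda,\dots,\lambda)$ proves the first statement.

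For $|z|>1$ we get $\chi(z)=z^pE[\det(I-z^{-1}X)]\ne0$. On $SO(p)$ we also have $\det(zI-X)=(-1)^p\det(I-zX)$, so $\chi(z)\ne0$ for $|z|<1$. Thus $\chi$ is a real monic polynomial whose roots have modulus one and product one. Such a polynomial is the characteristic polynomial of a block diagonal rotation.
\end{proof}

\begin{remark}
The conclusion fails for general distributions on $SO(p)$. Equal masses at $\pm I\in SO(4)$ give $\chi(z)=z^4+6z^2+1$. It also fails for the Fisher family on $SU(3)$. With $\omega=e^{2\pi i/3}$, the density proportional to $\exp\{t\operatorname{Re}(e^{-\pi i/3}\tr X)\}$ concentrates equally at $I$ and $\omega I$ as $t\to\infty$. The limit of $\chi$ then has the root $(1+\omega)/2$, of modulus $1/2$.
\end{remark}

\subsection{The case of Stiefel manifolds}

Let $\rho(p,r)$ be the largest $\rho$ such that the normalizing constant of $\St$ has no zero in the tube $\{\Theta\in\mathbb{C}^{p\times r}:\|\im\Theta\|<\rho\}$. Around any real parameter, and along any real direction of norm one, the Taylor series of the log-likelihood has radius of convergence at least $\rho(p,r)$. Let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$.

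\begin{theorem}
\label{th:tube}
For $1\le r\le p$,
\[
\max\Bigl\{\frac\pi2\sqrt{\frac pr},\ \frac{p-r}2\Bigr\}\ \le\ \rho(p,r)\ \le\ j_{(p-r-1)/2}.
\]
In particular $\rho(p,p)=\pi/2$ for every $p$, and $\rho(p,r)\sim(p-r)/2$ as $p-r\to\infty$, uniformly in $r$.
\end{theorem}

\begin{proof}
For real $z$ we have $\cos z\ge(\pi^2/4-z^2)/\pi$. Indeed, with $w=|z|-\pi/2$ this reads $\sin w\le w+w^2/\pi$. It is clear for $w\ge0$, and for $-\pi/2\le w<0$ it follows from $\sin w\le w+|w|^3/6$. Let $\Theta$ and $\Psi$ be real, and let $Z$ be $\tr\Psi^\top X$ minus its mean under the parameter $\Theta$. By Proposition \ref{prop:var},
\[
\frac{|c(\Theta+i\Psi)|}{c(\Theta)}\ \ge\ E[\cos Z]\ \ge\ \frac1\pi\Bigl(\frac{\pi^2}4-\frac rp\|\Psi\|^2\Bigr).
\]
This gives the first lower bound.

Now let $\Theta$ be complex and let $\phi_1^2,\dots,\phi_r^2$ be the eigenvalues of $\Theta^\top\Theta$, so that $c(\Theta)=G_\emptyset(\phi)$. Each non-zero $\phi_i$ is an eigenvalue of
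$\left(\begin{smallmatrix}0&\Theta\\ \Theta^\top&0\end{smallmatrix}\right)$,
whose skew-Hermitian part has norm $\|\im\Theta\|$. Hence $|\im\phi_i|\le\|\im\Theta\|$. Proposition \ref{prop:ly} at $u=0$ gives the second lower bound.

For the upper bound take $\phi=(a,\dots,a,0)$ and let $a\to\infty$. The last column of $X$ converges in law to a uniform unit vector in the space of the last $p-r+1$ coordinates. Therefore, locally uniformly in $z\in\mathbb{C}$,
\[
\frac{G_\emptyset(a,\dots,a,iz)}{G_\emptyset(a,\dots,a,0)}\ \to\ \Gamma(\nu+1)\Bigl(\frac2z\Bigr)^{\nu}J_\nu(z),\qquad\nu=\frac{p-r-1}2 .
\]
By Hurwitz's theorem the left side has zeros converging to $j_\nu$. The final assertions follow from $j_{-1/2}=\pi/2$ and $j_\nu\sim\nu$.
\end{proof}

\begin{remark}
On $SO(p)$, the first part of the proof gives $c(\Theta+i\Psi)\ne0$ when $\det\Theta\ge0$ and $\|\Psi\|<\pi/\sqrt8$. We have not proved a bound of this kind for $\det\Theta<0$. We also do not know whether $\rho(p,r)=j_{(p-r-1)/2}$ for $1<r<p$.
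\end{remark}

\section{Application to published rotation data}
\label{sec:data}

For $p=3$, Theorem \ref{th:sign} compares the ratio $g_3/(g_1g_2)$ with $1$ and $3/2$. Table \ref{table:data} gives this ratio for the comets and asteroids of \citet{sei} and for the simulated sample of \citet[Example 4.1]{adamer}. The singular values and the estimates are the ones reported in those papers.

\begin{table}[htbp]
\caption{Sign-preserving singular values of $\bar X$, the verdict of Theorem \ref{th:sign}, and the reported smallest sign-preserving singular value of $\hat\Theta$.}
\label{table:data}
\begin{center}
\begin{tabular}{l|ccc|cc|c}
 & $g_1$ & $g_2$ & $g_3$ & $g_3/(g_1g_2)$ & verdict & $\hat\phi_3$\\
\hline
comets & $0.774$ & $0.318$ & $0.210$ & $0.85$ & negative & $-2.387$\\
asteroids & $0.949$ & $0.0769$ & $0.0749$ & $1.03$ & none & $-0.671$\\
simulated & $0.5946$ & $0.1838$ & $0.1059$ & $0.97$ & negative & $-0.3043$
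\end{tabular}
\end{center}
\end{table}

In all three cases $\det\bar X>0$, and numerical maximization gave $\det\hat\Theta<0$. For the comets and the simulated sample, Theorem \ref{th:sign} establishes this sign without any evaluation of the normalizing constant. In these samples the third axis is less well aligned than the first two would force it to be under any Fisher distribution with $\det\Theta\ge0$. The asteroids lie just inside the interval $[1,3/2]$, where the theorem gives no verdict.

\begin{thebibliography}{99}

\bibitem[Abdesselam(2022)]{abdesselam}
A.~Abdesselam. Non-Abelian correlation inequalities and stable determinantal polynomials. arXiv:2207.07603, 2022.

\bibitem[Adamer et~al.(2020)]{adamer}
M.~F. Adamer, A.~C. L\H{o}rincz, A.-L. Sattelberger and B.~Sturmfels. Algebraic analysis of rotation data. \emph{Algebraic Statistics}, 11:189--211, 2020.

\bibitem[Asano(1970)]{asano}
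T.~Asano. Theorems on the partition functions of the Heisenberg ferromagnets. \emph{J. Phys. Soc. Japan}, 29:350--359, 1970.

\bibitem[Bagyan and Richards(2024)]{bagyan}
A.~Bagyan and D.~Richards. Complete asymptotic expansions for the normalizing constants of high-dimensional matrix Bingham and matrix Langevin distributions. arXiv:2402.08663, 2024.

\bibitem[Barndorff-Nielsen(1978)]{bn}
O.~Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.

\bibitem[Benassi et~al.(2016)]{benassi}
C.~Benassi, B.~Lees and D.~Ueltschi. Correlation inequalities for the quantum XY model. \emph{J. Stat. Phys.}, 164:1157--1166, 2016. arXiv:1510.03215.

\bibitem[Davis(1957)]{davis}
C.~Davis. All convex invariant functions of Hermitian matrices. \emph{Arch. Math.}, 8:276--278, 1957.

\bibitem[Forrester(2012)]{forrester}
P.~J. Forrester. The averaged characteristic polynomial for the Gaussian and chiral Gaussian ensembles with a source. arXiv:1203.5838, 2012.

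\bibitem[Gallavotti(1971)]{gallavotti}
G.~Gallavotti. A proof of the Griffiths inequalities for the XY model. \emph{Stud. Appl. Math.}, 50:89--92, 1971.

\bibitem[Ginibre(1970)]{ginibre}
J.~Ginibre. General formulation of Griffiths' inequalities. \emph{Comm. Math. Phys.}, 16:310--328, 1970.

\bibitem[Herbst(2022)]{herbst}
I.~Herbst. Griffiths inequalities for non-interacting rotors. arXiv:2209.11850, 2022.

\bibitem[Herz(1955)]{herz}
C.~S. Herz. Bessel functions of matrix argument. \emph{Ann. of Math.}, 61:474--523, 1955.

\bibitem[Kabluchko(2022)]{kabluchko}
Z.~Kabluchko. Lee--Yang zeroes of the Curie--Weiss ferromagnet, unitary Hermite polynomials, and the backward heat flow. arXiv:2203.05533, 2022.

\bibitem[Koyama(2015)]{koyama}
T.~Koyama. The annihilating ideal of the Fisher integral. arXiv preprint, 2015.

\bibitem[Lee and Yang(1952)]{leeyang}
T.~D. Lee and C.~N. Yang. Statistical theory of equations of state and phase transitions. II. Lattice gas and Ising model. \emph{Phys. Rev.}, 87:410--419, 1952.

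\bibitem[Matsuo(1992)]{matsuo}
A.~Matsuo. Integrable connections related to zonal spherical functions. \emph{Invent. Math.}, 110:95--121, 1992.

\bibitem[Muirhead(1982)]{muirhead}
R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem[Opdam(1993)]{opdam}
E.~M. Opdam. Dunkl operators, Bessel functions and the discriminant of a finite Coxeter group. \emph{Compositio Math.}, 85:333--373, 1993.

\bibitem[R\"osler and Voit(2007)]{roeslervoit}
M.~R\"osler and M.~Voit. Limit theorems for radial random walks on $p\times q$-matrices as $p$ tends to infinity. arXiv:math/0703520, 2007.

\bibitem[Ruelle(2010)]{ruelle}
D.~Ruelle. Characterization of Lee--Yang polynomials. \emph{Ann. of Math.}, 171:589--603, 2010. arXiv:0811.1327.

\bibitem[Sei et~al.(2013)]{sei}
T.~Sei, H.~Shibata, A.~Takemura, K.~Ohara and N.~Takayama. Properties and applications of Fisher distribution on the rotation group. \emph{J. Multivariate Anal.}, 116:440--455, 2013.

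\bibitem[Suzuki and Fisher(1971)]{suzuki}
M.~Suzuki and M.~E. Fisher. Zeros of the partition function for the Heisenberg, ferroelectric, and general Ising models. \emph{J. Math. Phys.}, 12:235--246, 1971.

\bibitem[Sylvester(1980)]{sylvester}
G.~S. Sylvester. The Ginibre inequality. \emph{Comm. Math. Phys.}, 73:105--114, 1980.

\end{thebibliography}

\end{document}
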